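# Bootstrapping untied quantiles of discrete, continuous and mixed data

Claude

*Autonomous unpublished manuscript*

**Abstract** The bootstrap theory of Jentsch and Leucht (2016) for quantiles and mid-quantiles of discrete data uses $m$-out-of-$n$ resampling and randomization, and it treats one distribution at a time. They left open whether a smoother notion of quantile can do better while staying linked to the classical one. We construct such a notion. The *untied quantile* is defined for every distribution on the line, is location and scale equivariant, and equals the classical quantile for every continuous distribution. For i.i.d. data, Efron's percentile interval covers it with error $O(n^{-1/2}\log^3 n)$, uniformly over all distributions whose largest atom has mass at most $1-\delta$. No density, moment or support condition is needed. The block bootstrap is uniformly asymptotically exact under polynomially decaying dependence and non-degenerate long-run variances. In contrast, for classical quantiles, mid-quantiles and Wang–Hutson quantiles, no interval of any kind is both uniformly exact and of root-$n$ precision on this class. The proofs rest on a differentiability theorem whose constants do not depend on the distribution within the class.

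**Keywords** Block bootstrap · Count processes · Jittering · Mid-quantiles · Percentile interval · Uniform asymptotics

## 1 Introduction

For continuous i.i.d. data, inference on the quantile
$$Q_p(F)=F^{-1}(p)=\inf\{x:F(x)\ge p\}$$
is distribution-free. Intervals between order statistics, including the percentile interval of Efron (1981), attain their nominal level asymptotically whatever the continuous distribution may be; see Falk and Kaufmann (1991). Ties destroy this property. Order statistic intervals become conservative (Scheffé and Tukey 1945), and the sample quantile need not be consistent.

Jentsch and Leucht (2016) showed that Efron's bootstrap can then be inconsistent. For a fixed discrete distribution, they obtained asymptotically exact confidence sets from an $m$-out-of-$n$ bootstrap followed by randomization. They did the same for the mid-quantiles of Parzen (2004) and Ma et al. (2011), which interpolate the points $(F(v)-F\{v\}/2,\,v)$ linearly. Their paper ends with the problem of finding smoother quantiles and relating them to classical quantiles of continuous distributions.

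A satisfactory solution should restore the distribution-free property. One interval should have the right level whether the data are discrete, continuous, rounded or mixed, and the sample size needed should not depend on which case holds. The following example shows the obstacle.

*Toy example: a coin with a hidden side* Let $F$ put mass $(1-\eta)/2$ on each of $0$ and $1$, and mass $\eta$ on a point $t\in(0,1)$. Its median and its mid-median both equal $t$. If $\eta=o(1/n)$, a sample of size $n$ cannot be told apart from fair coin flips. A uniformly valid interval must therefore cover each $t\in(0,1)$ with limiting probability at least $1-\alpha$ when the coin is fair. It cannot shrink, although the sample mid-median of a fair coin is $\sqrt n$-consistent.

Throughout, $\delta\in(0,1/4)$ is arbitrary, and
$$\mathcal F_\delta=\{F:\ F\{v\}\le 1-\delta\ \text{ for all } v\in\mathbb R\}.$$
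Every distribution other than a point mass belongs to one of these classes.

Our first result is negative. Classical quantiles, all quantiles that interpolate between adjacent support points, and the smooth quantiles of Wang and Hutson (2011) admit no interval that is uniformly exact and of root-$n$ precision on $\mathcal F_\delta$.

Our main result is that another extension of the classical quantile does admit one. Each atom is spread towards its neighbours, where the neighbourhood is measured in probability mass and is proportional to the mass of the atom. We call the quantiles of the resulting continuous distribution *untied quantiles*. They have the following properties.

- Efron's percentile interval has coverage error $O(n^{-1/2}\log^3n)$ uniformly on $\mathcal F_\delta$ (Theorem 6). The bootstrap sample size is $n$, and no randomization or bandwidth is involved.
- The moving block bootstrap is uniformly exact under a polynomial dependence condition and a lower bound on long-run variances (Theorem 9).
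- The bootstrap for the centered estimator is consistent, jointly at any finite set of levels, for every non-degenerate discrete distribution whose support has no accumulation point. This needs the smoothing constant $\beta$ of Definition 3 to be positive (Theorem 10).
- If data with a bounded density, positive and Lipschitz near the quantile, are rounded to an unknown grid of span $o(n^{-1/4})$, the same interval is asymptotically exact for the classical quantile of the unrounded data (Theorem 11).

Several other approaches to ties exist. Machado and Santos Silva (2005) add uniform noise to counts. This requires a known scale and alters continuous distributions. Yu et al. (2023) extend Wang–Hutson quantiles to infinite supports, and Geraci and Farcomeni (2022) develop mid-quantile regression. Chen et al. (to appear) prove asymptotic normality of two further linearly interpolated quantiles for discrete and for absolutely continuous populations. Chernozhukov et al. (2020) give simultaneous bands for classical quantile functions of discrete outcomes, which do not aim at exactness at a single level. To our knowledge, no extension of the classical quantile was known to permit uniformly exact inference at the root-$n$ rate.

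Our construction combines jittering with random interpolation between neighbours, a device used for another purpose by Chawla et al. (2002). The toy example follows the idea of Bahadur and Savage (1956).

Section 2 contains the impossibility theorem. Section 3 introduces untied quantiles and develops their bootstrap theory, and Sect. 4 compares the different notions. The proofs are collected in the Appendix.

## 2 Limitations of existing quantiles

We identify a distribution with its cdf and write $F(v,x]$ for the mass of $(v,x]$. Let $(\tau_q)_{0<q<1}$ be a family of real functionals, regarded as a notion of quantile. Let $C_n$ be an interval computed from $X_1,\dots,X_n$. It may be randomized or empty. Fix $p,\alpha\in(0,1)$.

**Definition 1** The intervals $C_n$ are *uniformly exact* for $\tau_p$ on a class of models if
$$\sup\big|P(\tau_p(F)\in C_n)-(1-\alpha)\big|\to0 .$$
They are *uniformly $\sqrt n$-precise* if
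$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup P\big(C_n\not\subset[\tau_{p-M/\sqrt n}(F),\,\tau_{p+M/\sqrt n}(F)]\big)=0 .$$
The suprema run over the class, and $F$ denotes the marginal distribution.

Precision is measured on the probability scale, so it does not presuppose a density. On the class of continuous distributions, the usual order statistic interval has both properties.

**Theorem 2** (Impossibility of uniformly exact inference) *Suppose that one of the following holds.*

*(a) For finitely supported $F$, the value $\tau_q(F)$ lies between the two support points adjacent to $Q_q(F)$ whenever both exist.*

*(b) $\tau_q=Q_q$ for continuous distributions, and $\tau_q$ is monotone in the stochastic order.*

*(c) $\tau_q$ is the Wang–Hutson quantile $E\,F^{-1}(B)$, where $B\sim\mathrm{Beta}((N+1)q,(N+1)(1-q))$ and $N$ is the number of support points.*

*Let $p\in(\delta,1-\delta)$. Then no sequence of intervals is both uniformly exact and uniformly $\sqrt n$-precise for i.i.d. data from the finitely supported members of $\mathcal F_\delta$.*

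Case (a) covers classical quantiles and mid-quantiles. A solution must therefore sometimes look beyond the adjacent support points, and it must give up stochastic monotonicity.

## 3 Untied quantiles

### 3.1 Definition and relation to classical quantiles

Fix $\kappa\in(0,1)$ and $\beta\in[0,1/10]$, for example $\kappa=1/2$ and $\beta=1/10$. These constants belong to the definition and depend on neither $n$, $F$ nor $\delta$. Put
$$W(s)=1-(1-s/\kappa)_+^2,\qquad s\ge0 .$$

**Definition 3** Let $F$ be non-degenerate. For an atom $v$ of mass $a_v$, define a measure $\nu_v$ on $\mathbb R\setminus\{v\}$ by
$$\nu_v(v,z]=W\big(F(v,z]/a_v\big)\quad(z>v),\qquad \nu_v[z,v)=W\big(F[z,v)/a_v\big)\quad(z<v).$$
Let $Z_v$ be its total mass and $\pi_v=\nu_v/Z_v$. Draw $X\sim F$. If $X$ is not an atom, set $Y=X$. If $X=v$ is an atom, set
$$Y=v+V_1(\xi_1-v)+V_2(\xi_2-v),$$
where $\xi_1,\xi_2\sim\pi_v$, $V_1\sim\mathrm{Unif}[0,1/2]$ and $V_2\sim\mathrm{Unif}[0,\beta]$ are independent. Let $G_F$ be the cdf of $Y$. For a point mass, put $G_F=F$. The *untied $p$-quantile* is
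$$T_p(F)=G_F^{-1}(p).$$

The random variables only serve to describe $G_F$. The estimator $\widehat T_p=T_p(\widehat F_n)$, where $\widehat F_n$ is the empirical distribution, is a deterministic function of the data.

We call an atom $v$ *active at $x$* if either $v\le x$ and $F(v,x]<\kappa a_v$, or $v>x$ and $F(x,v)<\kappa a_v$. Only active atoms can be moved across $x$.

**Proposition 4** *Let $F$ be non-degenerate.*

*(i) $G_F$ is continuous and concentrated on the convex hull of the support of $F$. The map $F\mapsto G_F$ commutes with non-constant affine transformations. If $F$ is continuous, then $T_p(F)=Q_p(F)$ for all $p$.*

*(ii) $|G_F(x)-F(x)|\le2\max\{a_v: v\text{ active at }x\}$, where $\max\emptyset=0$.*

*(iii) Let $F$ be concentrated on $h\mathbb Z$. Suppose that $F\{v-h\},F\{v+h\}\ge\kappa a_v$ for every atom $v$ that is active at $x$ or within distance $h$ of $x$. Then*
$$G_F(x)=P(X+hU_1+hU_2\le x),$$
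*where $X\sim F$, $U_1\sim\mathrm{Unif}[-\frac12,\frac12]$ and $U_2\sim\mathrm{Unif}[-\beta,\beta]$ are independent.*

For $\beta=0$, part (iii) recovers ordinary centered jittering, and thus the textbook quantile for grouped data, without using $h$.

*Toy example: untied median of a coin* Let $P(X=0)=\theta=1-P(X=1)$ and $\beta=0$. The untied median is $1/(4\theta)$ for $\theta\ge1/2$ and $1-1/(4-4\theta)$ for $\theta\le1/2$. Giving the fair coin a hidden side of mass $\eta$ changes $G_F$ by only $O(\eta)$, because $\pi_0$ and $\pi_1$ give that side mass $O(\eta)$.

### 3.2 Uniform differentiability

We measure the distance between distributions by
$$d(F,\widetilde F)=\sup_{I\text{ interval}}\Big|\sqrt{F(I)}-\sqrt{\widetilde F(I)}\Big| .$$
We write $\|\cdot\|_r$ for the norm of $L^r(F)$. Unless stated otherwise, the positive constants $A,c,C$ depend only on $\delta$ and $\kappa$, and $C_r$ also depends on $r$. The values of $c$ and $C$ may change from line to line.

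**Theorem 5** (Uniform differentiability) *For $F\in\mathcal F_\delta$ there are functions $\psi_{x,t}$, $x\in\mathbb R$, $0\le t\le1$, with the following properties, where $\psi_x=\psi_{x,0}$.*

*(i) We have $\int\psi_x\,dF=G_F(x)$. For $1\le r<\infty$ and $t>0$,*
$$\|\psi_x\|_r\le C_r,\qquad\|\psi_{x,t}-\psi_x\|_r\le C_rt^{1/r},\qquad\sup_y|\psi_{x,t}(y)|\le C\log(2/t).$$

*(ii) There is $A\ge100$ such that, for $0<\varepsilon\le1/A$ and every distribution $\widetilde F$ with $d(F,\widetilde F)^2\le\varepsilon$,*
$$\Big|G_{\widetilde F}(x)-G_F(x)-\int\psi_{x,A\varepsilon}\,d(\widetilde F-F)\Big|\le C\varepsilon\log^2(1/\varepsilon).$$

*(iii) If $\delta\le G_F(x)\le1-\delta$, then $\operatorname{var}_F(\psi_x)\ge c$.*

*(iv) For all $x,y$ and $0<\eta\le A^{-1/2}$,*
$$\|\psi_y-\psi_x\|_1\le3|G_F(y)-G_F(x)|/\eta+C\eta\log^2(1/\eta).$$

In (ii), the two distributions may have entirely different atoms. This matters because $\widehat F_n$ is always discrete and resampling creates further ties.

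### 3.3 Bootstrapping untied quantiles

#### 3.3.1 Independent data

Let $\widehat F_n^*$ be the empirical distribution of a bootstrap sample of size $n$, and let $\widehat T_p^*=T_p(\widehat F_n^*)$. The percentile interval is
$$\mathrm{CI}=[t^*_{\alpha/2},\,t^*_{1-\alpha/2}],\qquad t_u^*=\inf\{x:P^*(\widehat T_p^*\le x)\ge u\}.$$
Write $z_u=\Phi^{-1}(u)$.

**Theorem 6** (Uniform exactness of Efron's bootstrap) *Let $X_1,\dots,X_n$ be i.i.d. with distribution $F\in\mathcal F_\delta$, where $n\ge2$. Put $\sigma_x^2=\operatorname{var}_F(\psi_x)$. If $p$, $u$ and $G_F(x)$ lie in $[\delta,1-\delta]$, then*
$$\Big|P(t_u^*\le x)-\Phi\Big(\frac{\sqrt n\,(G_F(x)-p)}{\sigma_x}-z_u\Big)\Big|\le C\,\frac{\log^3n}{\sqrt n},\tag{1}$$
*and the same bound holds for $P(t_u^*<x)$. In particular, for $p\in[\delta,1-\delta]$ and $\alpha\in[2\delta,1)$,*
$$\sup_{F\in\mathcal F_\delta}\big|P(T_p(F)\in\mathrm{CI})-(1-\alpha)\big|\le C\,\frac{\log^3n}{\sqrt n}.\tag{2}$$
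*For all fixed $p,\alpha\in(0,1)$, the interval is uniformly exact and uniformly $\sqrt n$-precise on $\mathcal F_\delta$.*

Some restriction on the largest atom is unavoidable. If its mass is $1-o(1/n)$, the sample is constant with probability tending to one. The coverage of a non-randomized interval can then accumulate only at $0$ and $1$.

Jentsch and Leucht (2016, Theorem 1) deduced bootstrap inconsistency for the fair coin from the fact that a bootstrap probability converges in law to $\mathrm{Unif}(0,1)$. The same phenomenon drives (2). For untied quantiles, $P^*(\widehat T_p^*\le T_p(F))$ is asymptotically uniform for every non-degenerate $F$, and this is just what the percentile method needs.

#### 3.3.2 General setup

**Definition 7** For $\Lambda>0$ and $b>2$, let $\mathcal P=\mathcal P(\delta,\Lambda,b)$ be the class of strictly stationary processes with marginal distribution in $\mathcal F_\delta$ that satisfy the following two conditions.

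(A1) For all $j,D\ge1$, the joint law of $(X_t)_{t\le0}$ and $(X_j,\dots,X_{j+D-1})$ is within total variation distance $\Lambda Dj^{-b}$ of the product of their laws.

(A2) For every bounded measurable $f$, we have $\langle f,f\rangle\ge\delta\operatorname{var}f(X_0)$, where
$$\langle f,g\rangle=\sum_{j\in\mathbb Z}\operatorname{cov}(f(X_0),g(X_j)).$$

**Remark 8** Condition (A1) holds for absolutely regular processes with coefficients $O(j^{-b})$. It also holds for integer-valued $\tau$-dependent processes with $\tau(j)=O(j^{-b})$. Indeed, the coupling of Dedecker and Prieur (2004) gives a copy of the future block that is independent of the past and has expected $\ell^1$-distance at most $D\tau(j)$ from the original.

Condition (A2) excludes degenerate long-run variances. It holds for i.i.d. data. It also holds for the Poisson INAR(1) process, where $X_0$ and $X_j$ are conditionally i.i.d. given the number of units they share, so that all covariances in $\langle f,f\rangle$ are non-negative.

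For dependent data we use the moving block bootstrap of Künsch (1989). Blocks of $l$ consecutive observations are drawn independently and uniformly, concatenated, and cut to total length $n$. We allow the following two schemes.

(B) Either the data are i.i.d. and $l=1$, or $l\to\infty$ and $l\le n^\gamma$ for some $\gamma<1/2$.

**Theorem 9** (Uniform exactness of the block bootstrap) *Assume (B), and put $\sigma_x^2=\langle\psi_x,\psi_x\rangle$. Then the left-hand side of (1) tends to zero uniformly over $\mathcal P$ and over $p,u,G_F(x)\in[\delta,1-\delta]$. The same holds for $P(t_u^*<x)$. For all fixed $p,\alpha\in(0,1)$, the interval $\mathrm{CI}$ is uniformly exact and uniformly $\sqrt n$-precise on $\mathcal P$. For $l=1$, these statements refer to the i.i.d. members of $\mathcal P$.*

Inference on contrasts such as the interquartile range requires the joint law of several centered estimators. For fixed $p_1,\dots,p_N\in(0,1)$, let $\mathbf T$, $\widehat{\mathbf T}$ and $\widehat{\mathbf T}^*$ be the vectors of population, sample and bootstrap untied quantiles. Let $d_{KS}$ denote the Kolmogorov distance.

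**Theorem 10** (Consistency for centered statistics) *Consider a fixed process in $\mathcal P$ and assume (B). Suppose that either*

*(a) $\beta>0$ and the support of $F$ has no accumulation point in $\mathbb R$, or*

*(b) $F$ is continuous and has a positive derivative at each $Q_{p_i}(F)$.*

*Then $G_F$ has a positive derivative $g_i$ at $x_i=T_{p_i}(F)$. With $\Sigma_{ij}=\langle\psi_{x_i},\psi_{x_j}\rangle/(g_ig_j)$,*
$$d_{KS}\big(\sqrt n(\widehat{\mathbf T}-\mathbf T),\mathcal N(0,\Sigma)\big)\to0,\qquad d_{KS}\big(\sqrt n(\widehat{\mathbf T}^*-\widehat{\mathbf T}),\mathcal N(0,\Sigma)\big)\xrightarrow{P}0,\tag{3}$$
*where the second law is conditional on the data. In case (b), $\psi_x=1_{(-\infty,x]}$, so $\Sigma$ is the usual covariance matrix of classical sample quantiles.*

In case (a) there are no exceptional levels. The degenerate and two-piece normal limits of mid-quantiles do not occur.

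### 3.4 Rounded data

Suppose that $F$ is the law of a variable $X^\circ\sim F^\circ$ rounded to the nearest multiple of an unknown $h\ge0$, where $h=0$ means no rounding. Assume that $F^\circ$ has a density bounded by $1/\delta$. Within distance $\delta$ of each quantile under consideration, assume that this density is at least $\delta$ and Lipschitz with constant $1/\delta$.

**Theorem 11** *There is $h_0=h_0(\delta,\kappa)>0$ with the following property. Let the observed process belong to $\mathcal P$ and have a marginal as above with $h\le h_0$. The process and $h$ may depend on $n$. Assume (B).*

*(i) $|T_p(F)-Q_p(F^\circ)|\le Ch^2$.*

*(ii) If $h=o(n^{-1/4})$, then $P(Q_p(F^\circ)\in\mathrm{CI})\to1-\alpha$, and $\mathrm{CI}$ has length $O_P(n^{-1/2})$.*

*(iii) If $\beta>0$, then (3) holds for every sequence of spans in $[0,h_0]$.*

**Remark 12** For small $\delta$, the exponent $1/4$ cannot be improved by any method. Take a uniform density with $p$-quantile $0$, and add $ch\sin(2\pi x/h)$ to it on $[-h/2,h/2]$. The law of the rounded data is unchanged, while the quantile moves by an amount of order $h^2$. If $hn^{1/4}\to\infty$, no interval of length $O_P(n^{-1/2})$ has limiting coverage above $1/2$ in both models.

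## 4 Conclusion

Untied quantiles extend distribution-free, asymptotically exact quantile inference from continuous distributions to $\mathcal F_\delta$, and the ordinary bootstrap carries it out. Table 1 compares them with other notions.

**Table 1** Properties of different notions of quantile

| Notion | Equals $Q_p$ for continuous $F$ | Scale equivariant | Uniformly exact and $\sqrt n$-precise intervals |
|---|---|---|---|
| Classical | Yes | Yes | Impossible |
| Mid-quantile | Yes | Yes | Impossible |
| Wang–Hutson | Not defined | Yes | Impossible |
| Jitter of fixed width | No | No | Order statistics of jittered data |
| Untied | Yes | Yes | Percentile bootstrap |

Near an atom, the untied quantile is a different parameter from the classical one, and it is not stochastically monotone. Theorem 2 shows that both concessions are necessary. We do not claim that the logarithmic factor in (2) is optimal, and we have not studied the finite sample effect of $\kappa$ and $\beta$.

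## Appendix: Proofs and auxiliary results

### Proofs of the main results

*Proof of Theorem 2* Let $B_\theta$ put mass $\theta$ on $0$ and $1-\theta$ on $1$. We first show that for $q\ne\theta$ there are finitely supported $F_k$ such that
$$F_k\to B_\theta\ \text{in total variation},\qquad\tau_q(F_k)\to Q_q(B_\theta).\tag{4}$$

In case (a), put total mass $1/k$ on the four points $\pm1/k$ and $1\pm1/k$. In case (b), take $F_k=B_\theta$. This law lies stochastically between its convolutions with $\mathrm{Unif}[-\eta,0]$ and $\mathrm{Unif}[0,\eta]$ for every $\eta>0$, so $\tau_q(B_\theta)=Q_q(B_\theta)$. In case (c), put total mass $1/k$ on $k$ points of $(0,1)$. The Beta variable then converges to $q$, and bounded convergence gives (4).

Suppose that $C_n$ has both properties. We use an analyticity argument of the kind known from the theory of similar tests; compare Lehmann (1952). Let $E^0=\{0\in C_n\}$. Let $E^+$ and $E^-$ be the events that $C_n$ contains $(0,\eta)$ and $(-\eta,0)$, respectively, for some $\eta>0$. Denote by $g_n^j(s)$ the probability of $E^j$ under $B_\theta$, where $\theta=p+s/\sqrt n$.

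Let $s>0$, so that $Q_p(B_\theta)=0$. Fix a large $n$ and apply (4) with $q=p$. Along a subsequence, $t_k=\tau_p(F_k)\to0$ has constant sign $j\in\{-,0,+\}$. Since $C_n$ is an interval, $1(t_k\in C_n)\to1_{E^j}$. Hence $P_{F_k}(t_k\in C_n)\to g_n^j(s)$, and uniform exactness yields
$$\min_j|g_n^j(s)-(1-\alpha)|\to0\qquad(s>0).\tag{5}$$

Next choose $M$ such that the limit superior in Definition 1 is below $1-\alpha$. Apply (4) with $s=-M-1$ and $q=p-M/\sqrt n$. Then $\tau_q(F_k)\to1$, so each $E^j$ implies $C_n\not\subset[\tau_q(F_k),\infty)$ for large $k$. Therefore
$$\limsup_ng_n^j(-M-1)<1-\alpha\quad\text{for all }j.\tag{6}$$

Each $g_n^j$ is a polynomial. For complex $s$ in a compact set and large $n$,
$$|g_n^j(s)|\le(|\theta|+|1-\theta|)^n\le(1+C|s|^2/n)^n.$$
By Montel's theorem, the three sequences converge along a subsequence to entire functions $g^j$. By (5), $\prod_j(g^j-1+\alpha)$ vanishes on $(0,\infty)$. One factor therefore vanishes identically, which contradicts (6). □

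*Proof of Proposition 4* (i) Given $X=v$, $\xi_1$, $\xi_2$ and $V_2$, the variable $Y$ has a continuous law because $\xi_1\ne v$. It is a convex combination of $v,\xi_1,\xi_2$. The remaining claims follow from the definition.

(ii) Put $P_v=P(Y\le x\mid X=v)$. Then
$$G_F(x)=F(x)+\sum_va_v\big(P_v-1(v\le x)\big).\tag{7}$$
If $v$ is inactive, $\pi_v$ is concentrated on $(-\infty,x]$ when $v\le x$, and on $(x,\infty)$ when $v>x$. Its term in (7) vanishes. The terms from the two sides of $x$ have opposite signs, so Lemma 13 gives the bound.

(iii) For the atoms named in the assumption, $\pi_v$ is uniform on $\{v-h,v+h\}$. Thus $Y$ has the conditional law of $v+hU_1+hU_2$. Every other atom stays on its side of $x$ under both constructions. □

*Proof of Theorem 5* **Construction and part (i).** Fix $x$ and an atom $v$. We drop the index from $a,\nu,Z,\pi$. The function $W$ is concave, $W(s)\ge\min(s,1)$, and $W'$ is bounded, Lipschitz and zero on $[\kappa,\infty)$. Hence
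$$\delta\le W((1-a)/a)\le Z\le2,\qquad\pi(\cdot)\le CF(\cdot)/a.\tag{8}$$

Let $L=(-\infty,v)$ and $R=(v,\infty)$. Call an interval *adjacent* if it is empty, or if it is contained in $L$ or $R$ and has $v$ as an endpoint. For adjacent $I$ put $s_I=F(I)/a$, so that $\nu(I)=W(s_I)$, and define
$$\omega_I(y)=W'(s_I)\big(1_I(y)-s_I1(y=v)\big).$$
Let $J$ be a lower half-line, open or closed, possibly $\emptyset$ or $\mathbb R$. Then
$$\nu(J)=\begin{cases}\nu(L)+\nu(J\cap R),&v\in J,\\ \nu(L)-\nu(L\setminus J),&v\notin J.\end{cases}$$
Define $\omega(J,y)$ by the same formula, with $\omega_I(y)$ in place of each $\nu(I)$ on the right. Put
$$H(J,y)=\frac{\omega(J,y)-\pi(J)\,\omega(\mathbb R,y)}{Z}.$$
Next let
$$K(y,z)=P\big(v+V_1(y-v)+V_2(z-v)\le x\big),\qquad k(y)=\int\big(K(y,z)+K(z,y)\big)\,\pi(dz).$$
Then $P_v=\iint K\,d\pi\,d\pi$. The function $k$ is non-increasing with values in $[0,2]$, so $J_u=\{k>u\}$ is a lower half-line. We define
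$$\chi_v(y)=\int_0^2H(J_u,y)\,du,\qquad\varphi_v(y)=\big(P_v-1(v\le x)\big)1(y=v)+\chi_v(y),$$
$$\psi_{x,t}=1_{(-\infty,x]}+\sum_{v:\,a_v\ge t}\varphi_v .$$

By (8), $|\varphi_v|\le C$. Moreover, $\varphi_v$ vanishes outside
$$N_v=\{v\}\cup\{y>v:F(v,y]<\kappa a\}\cup\{y<v:F[y,v)<\kappa a\},$$
and $F(N_v)\le3a$. Thus $\|\varphi_v\|_r\le Ca^{1/r}$.

If $v$ is inactive, then $\varphi_v=0$. To see this for $v\le x$, note that $k=2$ on $(-\infty,x]$. For $u<2$ we therefore have $\pi(J_u)=1$ and $\omega_{J_u\cap R}=\omega_R=0$, so $H(J_u,\cdot)=0$. For $v>x$ we have $k=0$ on $(x,\infty)$. Then $\pi(J_u)=0$ and $\omega_L=\omega_{L\setminus J_u}=0$, with the same conclusion.

Lemma 13 now gives the three bounds in (i). It also shows that the series for $\psi_x$ converges absolutely, in $L^r(F)$ and $F$-almost everywhere. Since $\int\omega_I\,dF=0$, we have $\int\chi_v\,dF=0$. So (7) gives $\int\psi_x\,dF=G_F(x)$.

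**Part (ii).** Put $\Delta=\widetilde F-F$, and mark quantities belonging to $\widetilde F$ by a tilde. For every interval,
$$|\Delta(I)|\le2\sqrt{\varepsilon F(I)}+\varepsilon.\tag{9}$$
For $A\ge100$, it follows that $|\Delta(I)|\le F(I)/4$ whenever $F(I)\ge A\varepsilon$. For large $A$, the distribution $\widetilde F$ is non-degenerate.

Points with $F\{v\}<A\varepsilon$ satisfy $\widetilde F\{v\}\le2A\varepsilon$. By Lemma 13, they contribute $O(A\varepsilon)$ in total to the sum in (7), for both distributions. Among the other atoms, those inactive under both distributions contribute nothing. By Lemma 13, only $O(\log(1/\varepsilon))$ atoms remain. It suffices to prove for each atom with $a\ge A\varepsilon$ that
$$\widetilde a\big(\widetilde P_v-1(v\le x)\big)-a\big(P_v-1(v\le x)\big)=\int\varphi_v\,d\Delta+O\big(\varepsilon\log(1/\varepsilon)\big).\tag{10}$$

Put $e=\varepsilon/a\le1/A$, and let $I$ be adjacent. If $s_I\ge2$, then $\widetilde s_I>1$, so $\widetilde\nu(I)=\nu(I)=1$ and $\omega_I=0$. If $s_I<2$, then (9) shows that $\Delta(I)$ and $\Delta\{v\}$ are $O(a\sqrt e)$, and
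$$\widetilde s_I-s_I=\frac{\Delta(I)-s_I\Delta\{v\}}{\widetilde a}=\frac{\Delta(I)-s_I\Delta\{v\}}{a}+O(e).$$
Since $W'$ is Lipschitz, in both cases
$$\widetilde\nu(I)-\nu(I)=\frac1a\int\omega_I\,d\Delta+O(e)=O(\sqrt e).\tag{11}$$
The constants in (11) do not depend on $A\ge100$. We fix $A$ so large that $|\widetilde Z-Z|\le\delta/2$. Expanding the quotient, we obtain for $\Gamma=\widetilde\pi-\pi$, uniformly over lower half-lines,
$$\Gamma(J)=\frac1a\int H(J,\cdot)\,d\Delta+O(e)=O(\sqrt e).\tag{12}$$

We also need a bound on the increments of $\Gamma$. Define $\mu$ like $\nu$, with $\min(s,\kappa)$ in place of $W(s)$. Then $\mu(\mathbb R)\le2$ and $\nu\le C\mu$. Let $I_1\subset I_2$ be adjacent, and put $I=I_2\setminus I_1$ and $s_i=s_{I_i}$. We have
$$\omega_{I_2}-\omega_{I_1}=\big(W'(s_2)-W'(s_1)\big)\big(1_{I_1}-s_11_{\{v\}}\big)+W'(s_2)\big(1_I-(s_2-s_1)1_{\{v\}}\big).$$
The first term vanishes unless $s_1<\kappa$, and its integral against $\Delta/a$ is $O(\mu(I)\sqrt e)$. The second vanishes unless $s_2<\kappa$. In that case $F(I)=a\mu(I)$, and by (9) its integral is $O(\sqrt{e\mu(I)}+e)$.

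Every interval is a union of at most two such sets $I$ and possibly $\{v\}$. Together with (11), $\nu\le C\mu$ and $|\widetilde Z-Z|\le C\sqrt e$, this gives
$$|\Gamma(I)|\le C\big(\sqrt{e\mu(I)}+e\big)\quad\text{for all intervals }I.\tag{13}$$

The kernel $K$ is the same for both distributions, so
$$\widetilde P_v-P_v=\int k\,d\Gamma+\iint K\,d\Gamma\,d\Gamma .$$
By (12), the first term equals
$$\int_0^2\Gamma(J_u)\,du=\frac1a\int\chi_v\,d\Delta+O(e)=O(\sqrt e).$$
The second term vanishes if $\beta=0$, since $\Gamma(\mathbb R)=0$. If $\beta>0$, then $K$ is a mixture of indicators $1(z\le g(y))$ with $g$ affine and decreasing. By (13) and Lemma 14, the second term is then $O(e\log(1/e))$. Finally, $\Delta\{v\}(\widetilde P_v-P_v)=O(ae)$. Since $ae=\varepsilon$ and $e\ge\varepsilon$, these estimates prove (10).

**Part (iii).** An atom $v>x$ can be moved to $(-\infty,x]$ only if $\xi_1$ or $\xi_2$ lies there. So (8) gives $a_vP_v\le\min(a_v,CF(x))\le C\sqrt{a_vF(x)}$. By (7) and Lemma 13, $\delta\le G_F(x)\le C\sqrt{F(x)}$. The same argument applies to $1-G_F(x)$. Hence
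$$c_0\le F(x)\le1-c_0$$
for some $c_0=c_0(\delta,\kappa)>0$.

For $0<\eta\le c_0/4$, put $y_-=F^{-1}(\eta)$ and $y_+=F^{-1}(1-\eta)$. Then $y_-\le x<y_+$. The sets $(-\infty,y_-]$ and $[y_+,\infty)$ have mass at least $\eta$, and their interiors have mass at most $\eta$. Let $\rho=(x-y_-)/(y_+-y_-)$ and $S=V_1+V_2$. We claim that, with $C$ independent of $\eta$,
$$\psi_x(y)\le3P(S\ge1-\rho)+C\eta\qquad(y\ge y_+),\tag{14}$$
$$1-\psi_x(y)\le3P(S>\rho)+C\eta\qquad(y\le y_-).\tag{15}$$

Fix $y\ge y_+$, so that $\psi_x(y)=\sum_v\varphi_v(y)$. No atom $v>y_+$ is active, because $F(x,v)\ge c_0-\eta>\eta\ge a_v$. Thus $\varphi_v(y)\ne0$ requires that $v\le y_+$, that $v$ is active, and that $y\in N_v$. These conditions imply
$$c_0\le F(x,\infty)\le3a_v+\eta,$$
so $a_v\ge c_0/4$. There are at most $4/c_0$ such atoms, and each satisfies $\pi_v\le CF$.

Suppose first that $v<y$. If $y\notin J$, then $\omega(J,y)=0$ and $H(J,y)\le0$. If $y\in J$, then $F(J^c)\le\eta$ and
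$$ZH(J,y)=W'(s_{J\cap R})-W'(s_R)+\pi(J^c)W'(s_R)\le C\eta .$$
Hence $\varphi_v(y)\le C\eta$.

The only other possibility is $v=y=y_+$. Define $\lambda$ like $\nu$, with $\min(s/\kappa,1)^2=W(s)-sW'(s)$ in place of $W(s)$. Then $\lambda(\mathbb R)\le Z$ and $\lambda\le CF$. Since $\omega_I(v)=\lambda(I)-\nu(I)$,
$$H(J,v)=\frac{\lambda(J)-\lambda(\mathbb R)\pi(J)}{Z}\le\frac{\lambda(J)}{Z}.\tag{16}$$
Consequently $\varphi_v(v)\le P_v+Z^{-1}\int k\,d\lambda$. On $[y_-,\infty)^2$ we have $K\le K(y_-,y_-)=P(S\ge1-\rho)$. Both $\pi$ and $\lambda$ give mass at most $C\eta$ to $(-\infty,y_-)$. Thus $\varphi_v(v)\le3P(S\ge1-\rho)+C\eta$, which proves (14).

The proof of (15) is the mirror image. For $y\le y_-$ we have $1-\psi_x(y)=-\sum_v\varphi_v(y)$, and only atoms $v\ge y_-$ of mass at least $c_0/4$ contribute. For $v>y$, we have $H(J,y)\ge0$ if $y\in J$, and $H(J,y)\ge-C\eta$ otherwise. For $v=y=y_-$, the identity in (16) gives $-H(J,v)\le\lambda(J^c)/Z$. Hence
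$$-\varphi_v(v)\le1-P_v+Z^{-1}\int(2-k)\,d\lambda,$$
and $1-K\le P(S>\rho)$ on $(-\infty,y_+]^2$.

The variable $S$ has a continuous law on $[0,1/2+\beta]$. We distinguish three cases.

- If $\rho\le1/2-\beta$, then $\psi_x\le C\eta$ on $[y_+,\infty)$, whereas its mean is at least $\delta$.
- If $\rho\ge1/2+\beta$, then $\psi_x\ge1-C\eta$ on $(-\infty,y_-]$, whereas its mean is at most $1-\delta$.
- Otherwise, note that $P(S>t)=2E(V_2+1/2-t)_+$ is convex for $t\ge\beta$. So $P(S>\rho)+P(S>1-\rho)$ is at most its value $3\beta$ at $\rho=1/2\pm\beta$. By (14) and (15), the values of $\psi_x$ on the two tails are separated by at least $1-9\beta-2C\eta\ge1/10-2C\eta$.

Fix $\eta$ small, depending only on $\delta$ and $\kappa$. In each case, $|\psi_x-G_F(x)|\ge\min(\delta/2,1/40)$ on a set of mass at least $\eta$. This proves (iii).

**Part (iv).** Let $x<y$ and $f=\psi_y-\psi_x$. The mean of $f$ is $\bar f=G_F(y)-G_F(x)\ge0$. Put
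$$s=-\tfrac12\Big(\operatorname{sgn}f-\int\operatorname{sgn}f\,dF\Big),\qquad d\widetilde F=(1+\eta s)\,dF .$$
Then $d(F,\widetilde F)\le\eta$. By monotonicity of $G_{\widetilde F}$ and parts (i) and (ii),
$$0\le G_{\widetilde F}(y)-G_{\widetilde F}(x)\le\bar f+\tfrac\eta2\big(\bar f-\|f\|_1\big)+C\eta^2\log^2(1/\eta).$$
Rearranging gives the claim. □

From now on we write
$$\mathbb G_nf=\sqrt n\int f\,d(\widehat F_n-F),\qquad\mathbb G_n^*f=\sqrt n\int f\,d(\widehat F_n^*-\widehat F_n),\qquad G^*=G_{\widehat F_n^*}.$$

*Proof of Theorem 6* We may assume that $n$ is large. Put $r_n=n^{-1/2}\log^3n$ and $w=\sqrt n(G_F(x)-p)$. Let $\varepsilon=C_1n^{-1}\log n$ with a large absolute constant $C_1$, and let $f=\psi_{x,A\varepsilon}$. By Theorem 5,
$$c\le\sigma_x\le C,\qquad|f|\le C\log n,\qquad\|f\|_4\le C,\qquad|\operatorname{var}_Ff-\sigma_x^2|\le Cr_n .$$

Apply Lemma 15(i), and apply Bernstein's inequality to $f$ and $f^2$. We obtain an event $\Omega_n$ of probability at least $1-C/n$ on which $d(\widehat F_n,F)^2\le\varepsilon/4$ and the empirical variance of $f$ is $\sigma_x^2+O(r_n)$.

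On $\Omega_n$, Lemma 15(i) applied conditionally gives $d(\widehat F_n^*,F)^2\le\varepsilon$ with $P^*$-probability at least $1-n^{-2}$. In that case $G^*$ is continuous, and Theorem 5(ii) gives
$$\sqrt n\,(G^*(x)-p)=w+\mathbb G_nf+\mathbb G_n^*f+O(r_n).\tag{17}$$
We always have
$$\{G^*(x)>p,\ G^*\text{ continuous}\}\subset\{\widehat T_p^*<x\}\subset\{\widehat T_p^*\le x\}=\{G^*(x)\ge p\}.$$
On $\Omega_n$, the Berry–Esseen bound for $\mathbb G_n^*f$ is $O(n^{-1/2}\log n)$. Hence both $P^*(\widehat T_p^*<x)$ and $P^*(\widehat T_p^*\le x)$ equal
$$\Phi\big((w+\mathbb G_nf)/\sigma_x\big)+O(r_n).\tag{18}$$
Moreover,
$$\{P^*(\widehat T_p^*<x)>u\}\subset\{t_u^*<x\}\subset\{t_u^*\le x\}=\{P^*(\widehat T_p^*\le x)\ge u\}.\tag{19}$$
On $\Omega_n$, the two middle events therefore lie between the events $\{(w+\mathbb G_nf)/\sigma_x\ge z_u\pm Cr_n\}$. The Berry–Esseen theorem for $\mathbb G_nf$ proves (1) and its version with strict inequality.

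Since $G_F$ is continuous, $G_F(T_q(F))=q$ for every $q$. Taking $x=T_p(F)$ in
$$P(x\in\mathrm{CI})=P(t^*_{\alpha/2}\le x)-P(t^*_{1-\alpha/2}<x)$$
gives (2). For arbitrary fixed $p$ and $\alpha$ we decrease $\delta$, which only enlarges the class. Precision follows from (1) with $x=T_{p\pm M/\sqrt n}(F)$ and from $\sigma_x\le C$. □

*Proof of Theorem 9* Constants may now also depend on $\Lambda$ and $b$. By (21) below, $\langle\cdot,\cdot\rangle$ is uniformly bounded on $L^r(F)$ for a suitable $r$. Hence (A2) extends to $\psi_x$, and Theorem 5 gives $c\le\sigma_x\le C$.

It suffices to consider an arbitrary sequence of processes and of admissible $p,u,x$ along which $\sigma_x$ converges. Take $\varepsilon_n$ from Lemma 15(ii) and $f=\psi_{x,A\varepsilon_n}$. Since $\sqrt n\,\varepsilon_n\log^2n\to0$, expansion (17) holds with remainder $o(1)$ on an event whose joint probability tends to one. Lemma 16 applies to $f$ and gives (18) with remainder $o_P(1)$. It also gives $\mathbb G_nf/\sigma_x\to\mathcal N(0,1)$ in distribution. Now (19) and the last part of the preceding proof yield all claims. □

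*Proof of Theorem 10* We first prove (3) for any sequence of processes in $\mathcal P$ such that
$$\sqrt n\big(G_F(x_i+t/\sqrt n)-p_i\big)-tg_i\to0\quad\text{for all }t\text{ and }i,\tag{20}$$
with $g_i$ bounded away from $0$ and $\infty$.

Write $f_x=\psi_{x,A\varepsilon_n}$ and $y_n=x_i+t/\sqrt n$. By Theorem 5(i) and (iv), $\|f_{y_n}-f_{x_i}\|_1\to0$. Since all higher norms are bounded, the difference tends to zero in every $L^r(F)$. Lemma 16, with limiting variance zero, shows that $\mathbb G_n$ and $\mathbb G_n^*$ of this difference are $o_P(1)$. By Theorem 5(ii),
$$\big\{\sqrt n(\widehat T_{p_i}-x_i)\le t\big\}=\big\{G_{\widehat F_n}(y_n)\ge p_i\big\}=\big\{-\mathbb G_nf_{x_i}/g_i+o_P(1)\le t\big\}.$$

We use the lemma of Ghosh (1971): if $\zeta_n$ is tight and
$$P(\zeta_n'\le t,\ \zeta_n\ge t+\eta)+P(\zeta_n'\ge t+\eta,\ \zeta_n\le t)\to0$$
for all $t$ and $\eta>0$, then $\zeta_n'-\zeta_n\to0$ in probability. It gives
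$$\sqrt n(\widehat T_{p_i}-x_i)=-\mathbb G_nf_{x_i}/g_i+o_P(1).$$
The same argument applies to $\widehat F_n^*$ under the joint law of data and bootstrap sample, with $\mathbb G_n+\mathbb G_n^*$ in place of $\mathbb G_n$. Subtraction gives
$$\sqrt n(\widehat T^*_{p_i}-\widehat T_{p_i})=-\mathbb G_n^*f_{x_i}/g_i+o_P(1).$$

Pass to a subsequence along which $\Sigma$ converges. Lemma 16 and the Cramér–Wold device give both normal limits. The limiting variances are positive, so the limiting cdf is continuous and the convergence is uniform. This proves (3).

In case (b), $G_F=F$ and (20) is immediate. In case (a), we show that $G_F$ has a continuous positive derivative at $x=x_i$.

Since $0<G_F(x)<1$, there are support points $v_-<x<v_+$. An atom outside $[v_-,v_+]$ can be active at a point of $(v_-,v_+)$ only if its mass exceeds $\min(a_{v_-},a_{v_+})$. So only finitely many atoms contribute to the variation of $G_F$ on this interval. Given $X=v$, $\xi_1$ and $\xi_2$, the density of $Y$ is a convolution of two uniform densities. It is continuous and bounded by $2$ divided by the distance from $v$ to the rest of the support. By dominated convergence, $G_F$ is continuously differentiable on $(v_-,v_+)$.

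For positivity, note that $\pi_v$ charges each support point adjacent to $v$. If $x$ is an atom, take $X=x$ and let $\xi_1,\xi_2$ be its right and left neighbours. The conditional density is then positive at $x$. If $x$ lies between adjacent atoms, let $X$ be a nearest one and let $\xi_1=\xi_2$ be the other. The conditional density is positive on the fraction $1/2+\beta$ of the gap next to $X$, and this contains $x$. □

*Proof of Theorem 11* For $h=0$ we have $G_F=F^\circ$. Let $h>0$ be small and $|x-Q_p(F^\circ)|\le\delta/2$. Every atom has mass at most $h/\delta$, while atoms within distance $\delta/4$ of $x$ have mass at least $\delta h$. Hence all atoms active at $x$ lie within distance $Ch$ of $x$. There, neighbouring masses differ by at most $h^2/\delta$, so their ratio is at least $1-h/\delta^2\ge\kappa$. Proposition 4(iii) gives
$$G_F(x)=E\,F_h(x-hU_2),$$
where $F_h$ interpolates $F^\circ$ linearly between the boundaries of the rounding cells.

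The Lipschitz condition and $EU_2=0$ imply $|G_F(x)-F^\circ(x)|\le Ch^2$. The slopes of $G_F$ on this range lie in $[\delta,1/\delta]$. This proves (i). Theorem 9 with $x=Q_p(F^\circ)$ gives the coverage in (ii), and precision gives the length.

If $\beta>0$, then
$$G_F'(x)=\frac{F_h(x+\beta h)-F_h(x-\beta h)}{2\beta h}.$$
Consecutive slopes of $F_h$ differ by at most $h/\delta$, so $G_F'$ is Lipschitz with constant $1/(2\beta\delta)$, uniformly in $h$. Thus (20) holds, and (iii) follows. □

### Auxiliary results

**Lemma 13** (Active atoms) *For every $F$, $x$ and $t\in(0,1]$, the active atoms of mass at most $t$ have total mass at most $2t$ in each of $(-\infty,x]$ and $(x,\infty)$. Moreover, for $s>0$,*
$$\sum_{v\text{ active},\ a_v\le t}a_v^s\le C_st^s,\qquad\#\{v\text{ active}:a_v\ge t\}\le C\log(2/t).$$

*Proof* Take finitely many active atoms on one side, and let $v$ be the one farthest from $x$. Since $v$ is active, the others have total mass less than $a_v$. This proves the first claim. It follows that at most eight active atoms have mass in any range $(t/2,t]$. Summation over dyadic ranges gives the rest. □

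The next lemma uses the dyadic argument behind the inequality of Young (1936), at the critical exponent.

**Lemma 14** *Let $\mu$ be a measure of mass at most $2$. Let $\Gamma$ be a signed measure of total variation at most $2$ that satisfies (13) with $0<e\le1/2$. Write $\Gamma(z)=\Gamma(-\infty,z]$. Then, for every monotone $g$,*
$$\Big|\int\Gamma(g(y))\,\Gamma(dy)\Big|\le Ce\log(1/e).$$

*Proof* Let $0\le j\le m=\lfloor\log_2(1/e)\rfloor$. The sets
$$\{z:\ i2^{-j}\le\mu(-\infty,z]<(i+1)2^{-j}\}$$
partition $\mathbb R$ into at most $2^{j+2}$ intervals, and these partitions are nested. On each non-empty cell, let $\Gamma_j$ equal the value of $\Gamma(\cdot)$ at one point of that cell. Put $\Gamma_{-1}=0$. Points $z<z'$ in one cell satisfy $\mu(z,z']\le2^{-j}$, so (13) gives
$$\sup_z|\Gamma(z)-\Gamma_j(z)|\le C\sqrt{e2^{-j}},\qquad-1\le j\le m.$$

The function $(\Gamma_j-\Gamma_{j-1})\circ g$ is thus bounded by $C\sqrt{e2^{-j}}$. It is constant on each of at most $2^{j+2}$ intervals $I_i$ that partition $\mathbb R$. By (13) and the Cauchy–Schwarz inequality,
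$$\sum_i|\Gamma(I_i)|\le C\big(\sqrt{e2^j}+e2^j\big)\le C\sqrt{e2^j}.$$
Each of the $m+1$ levels therefore contributes at most $Ce$. So does the remainder $\Gamma-\Gamma_m$, which is bounded by $Ce$. □

**Lemma 15** (Empirical distributions)

*(i) Let $n\ge2$. The empirical distribution $\widehat F$ of $N\le n$ i.i.d. observations from any $F$ satisfies $P(d(\widehat F,F)^2>CN^{-1}\log n)\le n^{-2}$, with an absolute constant $C$.*

*(ii) Assume (A1) and (B), and enlarge $\gamma$ if necessary so that $1/b<\gamma<1/2$. For $\varepsilon_n=Cn^{\gamma-1}\log n$, both $d(\widehat F_n,F)^2$ and $d(\widehat F_n^*,F)^2$ are at most $\varepsilon_n$ with joint probability tending to one, uniformly over the processes.*

*Proof* (i) This is a standard relative deviation bound. By the quantile transformation, we may take $F$ uniform on $(0,1)$. Bernstein's inequality gives
$$|\widehat F(I)-F(I)|\le\sqrt{2F(I)t/N}+t/N$$
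with probability at least $1-2\exp(-t)$. This implies $|\widehat F(I)^{1/2}-F(I)^{1/2}|\le3\sqrt{t/N}$. Take $t=C\log n$ and a union bound over intervals with endpoints in $\{0,1/n,\dots,1\}$. Every interval lies between two such intervals whose lengths differ by at most $2/n$.

(ii) The function $d^2$ is jointly convex and bounded by the total variation distance. Put $m=\lceil n^\gamma\rceil$ and split the sample into the $m$ subsequences $(X_i,X_{i+m},\dots)$. By (A1), their total variation distances from i.i.d. samples sum to at most $\Lambda nm^{-b}\to0$. Part (i) and convexity give the claim for $\widehat F_n$.

The $i$th entries of the $\lfloor n/l\rfloor$ complete bootstrap blocks are conditionally i.i.d. Their law is the empirical distribution of $X_i,\dots,X_{n-l+i}$, which is within $l/n$ of $\widehat F_n$ in total variation. The incomplete block changes $\widehat F_n^*$ by at most $l/n$. Part (i), convexity and the triangle inequality complete the proof. □

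Fix $r$ with $b'=b(1-2/r)>1$. The inequality of Davydov (1968) bounds a covariance by $C\alpha_0^{1-2/r}$ times the product of the $L^r$-norms, where $\alpha_0$ is the strong mixing coefficient of the two variables. Under (A1), it gives
$$|\operatorname{cov}(f(X_0),g(X_j))|\le C(1+|j|)^{-b'}\|f\|_r\|g\|_r .\tag{21}$$

**Lemma 16** (CLT and bootstrap CLT) *Consider a sequence of processes in $\mathcal P$ and assume (B). Suppose that $\|f_n\|_r=O(1)$, $\sup|f_n|=O(\log n)$ and $\langle f_n,f_n\rangle\to\sigma^2\ge0$. Then $\mathbb G_nf_n$ converges in distribution to $\mathcal N(0,\sigma^2)$. The conditional law of $\mathbb G_n^*f_n$ converges to the same limit in probability.*

*Proof* We may assume $\int f_n\,dF=0$. Take $\gamma$ and $m$ as in Lemma 15. By (21), a sum of $f_n(X_t)$ over any $N$ indices has variance at most $CN$. For $N\to\infty$ consecutive indices, the variance is $N(\sigma^2+o(1))$.

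Choose $\gamma'\in(\gamma,1/2)$. Divide the sample into blocks of length $\lceil n^{\gamma'}\rceil$, separated by gaps of length $m$. The gaps and the final remainder contain $o(n)$ indices and are negligible. By (A1), the blocks are within total variation distance $\Lambda nm^{-b}\to0$ of independent blocks. Their sums are bounded by $Cn^{\gamma'}\log n=o(\sqrt n)$. Lindeberg's theorem proves the first claim.

For the second claim, drop the incomplete block and center at the bootstrap mean. This changes $\mathbb G_n^*f_n$ by $O(ln^{-1/2}\log n)=o(1)$. What remains is a sum of conditionally i.i.d. centered terms that are uniformly $o(1)$. It suffices to show that its conditional variance tends to $\sigma^2$ in probability.

Let $S_i=\sum_{t=1}^lf_n(X_{i+t})$, and let a bar denote the average over $i=0,\dots,n-l$. Up to a factor $1+o(1)$, the conditional variance is $\overline{S^2}/l-\bar S^2/l$. Since $\bar S/l=O_P(n^{-1/2})$, the second term is $O_P(l/n)$.

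The variables $\zeta_i=S_i^2/l$ satisfy $E\zeta_i\to\sigma^2$ under both schemes in (B). They also satisfy $0\le\zeta_i\le Cl\log^2n$, so $E\zeta_i^2\le Cl\log^2n$. For $j>2m$, condition (A1) gives
$$|\operatorname{cov}(\zeta_0,\zeta_j)|\le Cl^3j^{-b}\log^4n.$$
Using $l\le m$ and $b>2$, we conclude that
$$\operatorname{var}(\bar\zeta)\le\frac Cn\big(m^2\log^2n+m^{4-b}\log^4n\big)\to0.\qquad\square$$

## References

Bahadur, R. R., Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1115–1122.

Chawla, N. V., Bowyer, K. W., Hall, L. O., Kegelmeyer, W. P. (2002). SMOTE: Synthetic minority over-sampling technique. *Journal of Artificial Intelligence Research*, 16, 321–357.

Chen, X., Zhang, R., Xie, M., Yan, X. (to appear). Upper- and lower-quantile functions with an emphasis on discrete populations. *Statistica Sinica*. doi:10.5705/ss.202025.0436.

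Chernozhukov, V., Fernández-Val, I., Melly, B., Wüthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *Journal of the American Statistical Association*, 115, 123–137.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13, 691–696.

Dedecker, J., Prieur, C. (2004). Couplage pour la distance minimale. *Comptes Rendus Mathématique*, 338, 805–808.

Efron, B. (1981). Nonparametric standard errors and confidence intervals. *Canadian Journal of Statistics*, 9, 139–158.

Falk, M., Kaufmann, E. (1991). Coverage probabilities of bootstrap-confidence intervals for quantiles. *The Annals of Statistics*, 19, 485–495.

Geraci, M., Farcomeni, A. (2022). Mid-quantile regression for discrete responses. *Statistical Methods in Medical Research*, 31, 821–838.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics*, 42, 1957–1961.

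Jentsch, C., Leucht, A. (2016). Bootstrapping sample quantiles of discrete data. *Annals of the Institute of Statistical Mathematics*, 68, 491–539.

Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *The Annals of Statistics*, 17, 1217–1241.

Lehmann, E. L. (1952). Testing multiparameter hypotheses. *Annals of Mathematical Statistics*, 23, 541–552.

Ma, Y., Genton, M. G., Parzen, E. (2011). Asymptotic properties of sample quantiles of discrete distributions. *Annals of the Institute of Statistical Mathematics*, 63, 227–243.

Machado, J. A. F., Santos Silva, J. M. C. (2005). Quantiles for counts. *Journal of the American Statistical Association*, 100, 1226–1237.

Parzen, E. (2004). Quantile probability and statistical data modeling. *Statistical Science*, 19, 652–662.

Scheffé, H., Tukey, J. W. (1945). Non-parametric estimation. I. Validation of order statistics. *Annals of Mathematical Statistics*, 16, 187–192.

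Wang, D., Hutson, A. D. (2011). A fractional order statistic towards defining a smooth quantile function for discrete data. *Journal of Statistical Planning and Inference*, 141, 3142–3150.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 251–282.

Yu, D., Brazauskas, V., Zitikis, R. (2023). Measuring discrete risks on infinite domains: Theoretical foundations, conditional five number summaries, and data analyses. arXiv:2304.02723.
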